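# Stochastic Task Networks with Independent Bounded Durations

Claude

*Autonomous unpublished manuscript*

## The Optimal Stability Exponent for Every Sample Size

**Abstract.** Planned release-times make the execution of a stochastic task network more predictable, but also slower. We study how predictable an arbitrary network can be made when release-times are computed from $m$ sampled scenarios and expected start-times may grow by a factor $1+\delta$, plus a constant. Durations are assumed independent, each confined to an interval of length $b$. We release every task at $1+\delta$ times the average of its earliest start-times in the sample. Over the sample and the execution, any given task then starts more than $w$ late with probability at most $15(1+\delta w/b)e^{-\theta w/b}$, where $\theta>0$ solves
$$e^{\theta}-1=m\big(1-e^{-(1+\delta)\theta/m}\big).$$
The bound does not depend on the size or shape of the network. No rule with the same sample size and performance guarantee has a larger worst-case exponent, even on chains. As $\delta\to0$, one scenario already yields half the exponent available when the distributions are known. In contrast, the scenario LP of Mountakis, Klos and Witteveen has no network-independent guarantee. For every $m\ge2$ there are networks on which a task, with probability arbitrarily close to one, misses its release-time by any prescribed multiple of the intended window.

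**Keywords:** Activity network · Stochastic scheduling · Solution robustness · Sample complexity

## 1 Introduction

A *stochastic task network* consists of tasks with random durations and an acyclic set of precedence constraints. Starting each task as soon as its predecessors finish gives the fastest execution, but start-times far into a large project are then hard to predict. A standard remedy is to give each task a *planned release-time* before which it may not start. The *delay* of a task is the time from its release to its realized start. Later release-times absorb more randomness and cost more performance. Balancing the two is a central concern of proactive project scheduling [6,14] and railway timetabling [9].

Suppose, for example, that every task takes zero days or one day, independently and with equal probability. In a chain of $n$ tasks, releasing each task at its expected earliest start leaves the last one about $\sqrt n$ days late, up to a constant factor. Planning $0.55$ days per task keeps the expected delay bounded. Now arrange the tasks in consecutive stages of twenty parallel tasks. Nearly every stage takes a full day, so the same plan falls further behind at every stage. Planning a full day per task is always safe, but it doubles the duration of the chain. A general network mixes these situations in arbitrary ways, and its distributions may be known only through a few observations.

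Mountakis, Klos and Witteveen [12] draw $m$ scenarios and use an LP to find the best-performing release-times that keep every delay within a window $w$ in those scenarios. They leave open how the probability of exceeding the window in a new execution depends on $m$. This leads to the question of the present paper:

> Given $m$ scenarios and a relative performance budget $\delta$, how much stability can be guaranteed on every network?

For independent durations, each confined to an interval of length $b$, we determine the best exponential rate at which the worst-case violation probability of a task can decay in $w$ (Theorem 1). The rate is $\theta/b$, where $\theta=\frac{2m}{m+1}\delta+O(\delta^2)$ is given by the equation in the abstract. It is attained by averaging the sampled earliest start-times and stretching them by $1+\delta$. In the example, ten scenarios and a stretch of 10% keep the expected delay of every task below twelve days, however many tasks there are and however they are connected. We also show that the LP of [12] can overfit its sample: its violation probability has no nontrivial bound in terms of $m$ alone.

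Two lines of earlier work are closest. The scenario theory of Calafiore and Campi [3], applied to the earliest optimal solution of the LP, bounds the probability that some task violates its window by $n/(m+1)$. This needs no independence between tasks, but it is vacuous for $m<n$. In queueing theory, the delays along a chain are the waiting times of a single-server queue. For identically distributed increments, Kingman's inequalities [7,8] bound their mean and tail regardless of the length of the chain. Constant allowances in this setting are studied in [15]. Beyond chains, there are tail asymptotics for stationary max-plus recursions [10], delay bounds for multi-stage fork-join systems that grow with the number of stages [5], and a statistical-physics analysis of uniform buffers [11]. To our knowledge, none of these gives a sample-based guarantee that is uniform over all networks.

Resource constraints do not appear in our model. The upper bounds nevertheless apply to any resource allocation expressed by additional precedence constraints, such as a partial-order schedule [13], provided that it is chosen independently of the sample.

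**Organization.** Section 2 defines the problem and states the main theorem. Section 3 analyzes the stretched release-times, also for a class of unbounded durations. Section 4 proves the matching lower bound. Section 5 constructs networks on which the LP fails, and Sect. 6 concludes.

## 2 Problem Definition

Let $G(V,E)$ be an acyclic network whose tasks $V=\{1,\dots,n\}$ are numbered in topological order. The durations $D=(D_1,\dots,D_n)$ are nonnegative and independent, and need not be identically distributed. The instance has *spread* $b$ if each $D_i$ takes values in some interval of length $b$, which may depend on $i$.

The *length* of a path is the total duration of its tasks other than the last. For a duration vector $d$, the earliest start-time $S_j(d)$ is the greatest length of a path ending in $j$. Given release-times $t\ge0$, the realized start-times are
$$s_j=\max\Big\{t_j,\ \max_{(i,j)\in E}(s_i+D_i)\Big\}. \tag{1}$$
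Equivalently, $s_j$ is the maximum of $t_i+\mathrm{length}(\pi)$ over all tasks $i$ and all paths $\pi$ from $i$ to $j$, including the path consisting of $j$ alone.

**Rules.** The *sample* consists of $m\ge1$ independent copies $D^1,\dots,D^m$ of $D$, independent of the executed durations $D$. A *rule* maps the network and the sample to release-times. It may be randomized, and it may be tailored to $m,b,\delta$ and $w$. Probabilities and expectations are taken over the sample, the rule and the execution.

Fix $\delta>0$ and write $\lambda=1+\delta$. A rule is *$\delta$-efficient* if there is a constant $C$ such that
$$\mathbb E[s_j]\le\lambda\,\mathbb E[S_j(D)]+C \tag{2}$$
for every task of every instance of spread $b$. This bounds the expected sum of start-times and, by adding a final dummy task, the expected makespan. The best stability that can be guaranteed is
$$\mathrm{Risk}(w)=\inf_{\delta\text{-efficient rules}}\ \ \sup_{\text{instances of spread }b}\ \ \max_{j\in V}\ \mathbb P[s_j-t_j>w].$$

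**The Stability Exponent.** For real $m>0$, define
$$\kappa_m(u)=e^u-1-m\big(1-e^{-\lambda u/m}\big). \tag{3}$$
This function is strictly convex and tends to infinity, with $\kappa_m(0)=0$ and $\kappa_m'(0)=-\delta$. It therefore has a unique positive root $\theta=\theta_m(\delta)$.

**Theorem 1.** *For independent durations of spread $b>0$, every integer $m\ge1$ and every $\delta>0$,*
$$\lim_{w\to\infty}-\frac bw\ln\mathrm{Risk}(w)=\theta_m(\delta).$$

The two inequalities follow from Theorems 2 and 4 below. Expanding (3) at zero gives $\theta_m(\delta)=\frac{2m}{m+1}\delta+O(\delta^2)$. As $m\to\infty$, the exponent tends to the positive root $\theta_\infty(\delta)=2\delta+O(\delta^2)$ of $e^u-1=\lambda u$. As $\delta\to\infty$, it tends to $\ln(m+1)$.

Independence cannot simply be dropped. Let all durations in a chain equal one fair $\{0,1\}$ variable. A violation probability below $1/4$ at the last task requires $\mathbb P[t_n\ge n-1-w]>1/2$. For large $n$ this contradicts (2) whenever $\delta<1/2$.

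## 3 Stretched Release-Times Are Stable

Throughout this section the release-times are
$$t_j=\frac{\lambda}{m}\sum_{p=1}^mS_j(D^p). \tag{4}$$
Algorithm 1 computes them in time $O(m(n+|E|))$, without knowing $b$ or $w$.

**Algorithm 1**

> **for** each task $j$ in topological order **do**
> $\quad S_{jp}\leftarrow\max\big(\{0\}\cup\{S_{ip}+D_i^p:(i,j)\in E\}\big)$ for $p=1,\dots,m$
> $\quad t_j\leftarrow\frac{1+\delta}{m}\sum_pS_{jp}$
> **end for**

**From the Execution to the Plan.** Fix a task $j$. In the manner of Lindeberg's replacement method, we exchange executed durations for stretched sampled durations, one task at a time. For $0\le k\le n$, let
$$\sigma_k=\frac1m\sum_{p=1}^mS_j(\lambda D_1^p,\dots,\lambda D_k^p,D_{k+1},\dots,D_n),\qquad H_k=\max_{0\le l\le k}\sigma_l .$$
Thus $\sigma_0=S_j(D)$ and $\sigma_n=t_j$. Put $Z=H_n-t_j$.

**Lemma 1.** $\ 0\le s_j-t_j\le Z\le\sum_iD_i$.

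*Proof.* Let $\pi$ be a path from $i$ to $j$. In the $p$-th term of $\sigma_{i-1}$, all tasks preceding $i$ have their stretched sampled durations, and all tasks of $\pi$ have their executed durations. That term is therefore at least $\lambda S_i(D^p)+\mathrm{length}(\pi)$. Averaging gives $\sigma_{i-1}\ge t_i+\mathrm{length}(\pi)$, so $s_j\le H_n$.

For the last inequality, set $D_{k+1},\dots,D_n$ to zero in $\sigma_k$. This lowers $\sigma_k$ by at most $\sum_iD_i$ and leaves a value of at most $t_j$. ∎

**A Maximal Inequality.** We must control the maximum of the $\sigma_k$ without a union bound over $k$. Maximal inequalities for longest paths with deterministic centering are known, for example [4, Sect. 10.2]. Here the center $t_j$ is random, and its fluctuations can grow with the network. Moreover, $\sigma_k$ depends on randomness on both sides of $k$, so the usual martingale argument is unavailable. We use the pathwise form of Doob's inequality (see Burkholder [2] and Acciaio et al. [1]), with the terminal value $t_j$ placed inside the weight of every increment.

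Let $0<\alpha<\beta$ and $\gamma=\beta-\alpha$. For a nonnegative random variable $X$ and $y\in[0,\infty]$, define
$$U(y)=m\,\mathbb E\Big[e^{-\beta\lambda X/m}\big(e^{\gamma(\lambda X-y)^+/m}-1\big)\Big],\qquad W(y)=\mathbb E\Big[e^{\alpha X}\big(e^{\gamma(X-y)^+}-1\big)\Big].$$
Call $(\alpha,\beta)$ *admissible* for $X$ if $\mathbb E[e^{\beta X}]<\infty$ and $U(y)\ge W(y)$ for all $y$. This condition concerns one duration and does not involve the network.

**Lemma 2.** *If $(\alpha,\beta)$ is admissible for every duration, then for $1\le k\le n$ the variable*
$$\Delta_k=e^{\alpha H_{k-1}-\beta t_j}\big(e^{\gamma\sigma_k}-e^{\gamma\sigma_{k-1}}\big)$$
*has nonnegative expectation.*

*Proof.* Both terms of $\Delta_k$ are at most $e^{\beta Z}$, which is integrable by Lemma 1. Condition on the sampled and executed durations of all tasks other than $k$. The remaining variables $X=D_k$ and $X_p=D_k^p$ are independent and identically distributed.

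As a function of the duration $x\ge0$ of task $k$, a longest-path length is the maximum of a constant and, if some relevant path uses $k$, a function of slope one. It therefore equals a constant plus $(x-y)^+$ for some $y\in[0,\infty]$. The $p$-th terms of $\sigma_{k-1}$ and $\sigma_k$ differ only in this duration. Hence there are constants $c$ and $y_1,\dots,y_m$ with
$$\sigma_{k-1}=c+\frac1m\sum_p(X-y_p)^+,\qquad \sigma_k=c+\frac1m\sum_p(\lambda X_p-y_p)^+ .$$
Each of $\sigma_0,\dots,\sigma_{k-1}$ is a nondecreasing 1-Lipschitz function of $X$ and does not depend on any $X_p$. The $p$-th term of $t_j$ depends only on $X_p$. We can therefore write
$$H_{k-1}=c'+h(X),\qquad t_j=c''+\frac1m\sum_p\tau_p(X_p),$$
where $0\le h(x)\le x$ and $0\le\tau_p(x)\le\lambda x$.

By independence, the conditional expectation of $\Delta_k$ is a positive multiple of
$$\prod_{p=1}^m\frac{\mathbb E\big[e^{-\beta\tau_p(X)/m}\,e^{\gamma(\lambda X-y_p)^+/m}\big]}{\mathbb E\big[e^{-\beta\tau_p(X)/m}\big]}\ -\ \frac{\mathbb E\big[e^{\alpha h(X)}\prod_pe^{\gamma(X-y_p)^+/m}\big]}{\mathbb E\big[e^{\alpha h(X)}\big]}. \tag{5}$$
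The $p$-th factor of the first term equals
$$1+\frac{\mathbb E\big[e^{-\beta\tau_p(X)/m}\big(e^{\gamma(\lambda X-y_p)^+/m}-1\big)\big]}{\mathbb E\big[e^{-\beta\tau_p(X)/m}\big]}\ \ge\ 1+\frac{U(y_p)}m,$$
because $\tau_p(X)\le\lambda X$ and the denominator is at most one.

For the second term, apply Hölder's inequality under the probability measure with density proportional to $e^{\alpha h(X)}$. Since $0\le h(X)\le X$, that term is at most
$$\prod_p\left(1+\frac{\mathbb E\big[e^{\alpha h(X)}\big(e^{\gamma(X-y_p)^+}-1\big)\big]}{\mathbb E\big[e^{\alpha h(X)}\big]}\right)^{1/m}\le\prod_p\big(1+W(y_p)\big)^{1/m}\le\prod_p\Big(1+\frac{W(y_p)}m\Big).$$
Admissibility now shows that (5) is nonnegative. ∎

**Lemma 3.** *If $(\alpha,\beta)$ is admissible for every duration, then $\mathbb E[e^{\beta Z}]\le e\beta/\alpha$.*

*Proof.* Let $\Phi(h,s)=\alpha e^{\beta h}-\beta e^{\alpha h+\gamma s}$. Its derivative in $h$ is $\alpha\beta e^{\alpha h}(e^{\gamma h}-e^{\gamma s})$, which is nonpositive for $h\le s$. Since $H_k=\max\{H_{k-1},\sigma_k\}$,
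$$\Phi(H_k,\sigma_k)\le\Phi(H_{k-1},\sigma_k)=\Phi(H_{k-1},\sigma_{k-1})-\beta e^{\beta t_j}\Delta_k .$$
Sum over $k$, use $\Phi(\sigma_0,\sigma_0)<0$ and $\sigma_n=t_j$, and divide by $e^{\beta t_j}$. This gives
$$\alpha e^{\beta Z}-\beta e^{\alpha Z}\le-\beta\sum_k\Delta_k .$$
Put $\mu=\mathbb E[e^{\beta Z}]<\infty$. Lemma 2 and Jensen's inequality give $\alpha\mu\le\beta\,\mathbb E[e^{\alpha Z}]\le\beta\mu^{\alpha/\beta}$. With $R=\beta/\alpha>1$, it follows that $\mu\le R\cdot R^{1/(R-1)}\le eR$. ∎

**Bounded Durations.** For bounded durations, admissibility reduces to a comparison of two values of $\kappa=\kappa_m$.

**Lemma 4.** *If $0<\alpha<\beta$ and $\kappa(\beta)\le\kappa(\alpha)$, then $(\alpha,\beta)$ is admissible for every $X$ with values in $[0,1]$.*

*Proof.* Fix $x\in[0,1]$, and let $f(y)$ be the integrand of $U(y)-W(y)$ at $X=x$. For $y\ge x$ the integrand of $W$ vanishes, so $f(y)\ge0$. For $0<y<x$,
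$$f'(y)=-\gamma e^{-(\alpha\lambda x+\gamma y)/m}+\gamma e^{\beta x-\gamma y}\ge0 .$$
It remains to check $f(0)\ge0$. We have
$$f(0)=m\big(e^{-\alpha\lambda x/m}-e^{-\beta\lambda x/m}\big)-\big(e^{\beta x}-e^{\alpha x}\big)=\kappa(\alpha x)-\kappa(\beta x).$$
This is zero for $x=0$. For $x>0$, convexity shows that the chord of $\kappa$ over $[\alpha x,\beta x]$ has slope at most that of the chord over $[\alpha,\beta]$. The latter slope is nonpositive. ∎

**Theorem 2.** *Consider any network with independent durations of spread $b$, and let $\theta=\theta_m(\delta)$. Under the release-times (4), every task $j$ satisfies*
$$\mathbb E[t_j]=(1+\delta)\,\mathbb E[S_j(D)],\qquad \mathbb E[s_j-t_j]\le\frac{1+(1+\delta)/m}{\ln(1+\delta)}\;b,$$
*and, for all $w\ge0$,*
$$\mathbb P[s_j-t_j>w]\le15\,(1+\delta w/b)\,e^{-\theta w/b}.$$
*In particular, Algorithm 1 is $\delta$-efficient.*

*Proof.* The identity is immediate from (4). Scale time so that $b=1$, and let $D_i\in[a_i,a_i+1]$ with $a_i\ge0$. For the analysis, replace task $i$ by a task of duration $D_i-a_i$, followed by a chain of deterministic tasks whose durations are at most one and sum to $a_i$. The original tasks keep their release-times (4), and the release-times of the new tasks can only increase $s_j$. We may therefore assume that all durations lie in $[0,1]$. By Lemma 1 it suffices to bound $Z$.

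*The mean.* The function $\kappa$ is minimized at $\beta=\ln\lambda/(1+\lambda/m)$. Lemmas 3 and 4 apply to this $\beta$ and every $\alpha\in(0,\beta)$. Letting $\alpha\uparrow\beta$ gives $\mathbb E[e^{\beta Z}]\le e$, so $\mathbb E[Z]\le1/\beta$.

*The tail.* Since $\kappa''\ge1$ on $[0,\infty)$, the function $\kappa(u)/u=\int_0^1\kappa'(ux)\,dx$ has derivative at least $1/2$. It rises from $-\delta$ at zero to $0$ at $\theta$. Hence $\theta\le2\delta$, and $\kappa(\beta)\le-\beta(\theta-\beta)/2$ for $0<\beta<\theta$. For such a $\beta$, put
$$\alpha=\frac{\beta(\theta-\beta)}{2\delta}\in(0,\beta).$$
By convexity, $\kappa(\alpha)\ge-\delta\alpha\ge\kappa(\beta)$. Lemmas 3 and 4 yield
$$\mathbb E[e^{\beta Z}]\le\frac{2e\delta}{\theta-\beta}.$$
If $w>1/\theta$, Markov's inequality with $\beta=\theta-1/w$ gives $\mathbb P[Z>w]\le2e^2\delta w\,e^{-\theta w}$, and $2e^2<15$. If $w\le1/\theta$, the claimed bound exceeds one. ∎

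A union bound over tasks gives a joint guarantee. For $\delta\le1$ and $\varepsilon\le1/2$, a single scenario suffices for *all* tasks to start within $O\big(\frac b\delta\ln\frac n\varepsilon\big)$ of their release-times with probability at least $1-\varepsilon$.

**Unbounded Durations.** The same release-times remain stable if long durations are possible but the expected remaining time of a running task is bounded. A variable $X\ge0$ has *mean residual life at most $b$* if $\mathbb E[(X-y)^+]\le b\,\mathbb P[X>y]$ for all $y\ge0$. Examples are exponential and Erlang variables of mean at most $b$.

**Theorem 3.** *Suppose the durations are independent, and each is a nonnegative constant plus a variable of mean residual life at most $b$. Let $\eta=\delta/\big(\lambda(1+\lambda/m)\big)$. Under the release-times (4), for every task $j$ and all $w\ge0$,*
$$\mathbb E[s_j-t_j]\le2b/\eta,\qquad\mathbb P[s_j-t_j>w]\le8\,(1+\eta w/b)\,e^{-\eta w/b}.$$

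*Proof.* Scale to $b=1$ and split off the constants as before. We show that every pair $0<\alpha<\beta$ with $\alpha+\beta=\eta$ is admissible for a variable $X$ of mean residual life at most one. Note that $\eta<1$.

Let $\Pi(y)=\mathbb E[(X-y)^+]$. The hypothesis says that $\Pi'\le-\Pi$ almost everywhere, so $\Pi(y+v)\le e^{-v}\Pi(y)$ for $v\ge0$. For a smooth convex $\varphi$ with $\varphi(0)=0$, Taylor's formula gives
$$\mathbb E\big[\varphi((X-y)^+)\big]=\varphi'(0)\Pi(y)+\int_0^\infty\varphi''(v)\Pi(y+v)\,dv\le\Pi(y)\Big(\varphi'(0)+\int_0^\infty\varphi''(v)e^{-v}dv\Big). \tag{6}$$
In particular $\mathbb E[e^{\beta X}]<\infty$. Taking $\varphi(v)=e^{\beta v}-e^{\alpha v}$ gives
$$W(y)\le\frac{\gamma e^{\alpha y}\,\Pi(y)}{(1-\alpha)(1-\beta)}\le\frac{\gamma e^{\alpha y}\,\Pi(y)}{1-\eta}.$$

Next let $R=(X-y/\lambda)^+$. By (6), $\mathbb E[R^2]\le2\Pi(y/\lambda)$. Also, $e^{-\alpha z}-e^{-\beta z}=\int_\alpha^\beta ze^{-uz}du\ge\gamma z(1-\eta z/2)$ for $z\ge0$. Hence
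$$U(y)=me^{-\beta y/m}\,\mathbb E\big[e^{-\alpha\lambda R/m}-e^{-\beta\lambda R/m}\big]\ge\gamma\lambda\Big(1-\frac{\eta\lambda}m\Big)e^{-\beta y/m}\,\Pi(y/\lambda).$$
Now $\Pi(y/\lambda)\ge e^{\delta y/\lambda}\Pi(y)$ and $\delta/\lambda\ge\alpha+\beta/m$. Moreover, $\lambda(1-\eta\lambda/m)(1-\eta)\ge\lambda(1-\delta/\lambda)=1$. Together these give $U(y)\ge W(y)$.

Lemma 3 with $\alpha,\beta\to\eta/2$ proves the bound on the mean. For $w>2/\eta$, the choice $\alpha=1/w$ gives $\mathbb P[Z>w]\le e^2\eta w\,e^{-\eta w}$. For smaller $w$ the claimed bound exceeds one. ∎

## 4 No Rule Has a Better Exponent

We now show that the exponent of Theorem 2 is optimal already on chains. The distributions are drawn from a conjugate prior, which lets us compute how much uncertainty remains after $m$ scenarios.

**Theorem 4.** *Let $u>\theta_m(\delta)$. There is a constant $c=c(m,\delta,u)>0$ such that, for every $\delta$-efficient rule using $m$ scenarios and every $w\ge0$, some task $j$ of some chain with independent $\{0,b\}$-valued durations has*
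$$\mathbb P[s_j-t_j>w]\ge c\,e^{-uw/b}.$$

*Proof.* Take $b=1$. Since $\kappa_m(u)>0$, we can fix $r>0$ with $\kappa_{m+r}(u)>0$.

*One block.* Draw an intensity $\Lambda$ from the exponential distribution of mean $1/r$. Given $\Lambda$, draw $m+1$ independent Poisson processes of intensity $\Lambda$ on $[0,1)$, one for each scenario and one for the execution. A block is a chain of $N$ tasks. Its $l$-th task takes time one if the relevant process has a point in $[(l-1)/N,l/N)$, and time zero otherwise. Given $\Lambda$, these durations are independent.

Let $\mathcal F$ be generated by the $m$ sample processes, and let $K$ be their total number of points. Let $\xi$ be the number of points of the execution process, and $\xi_N$ the total executed duration of the block. Then $\xi_N\le\xi$, and $\xi_N\to\xi$ almost surely as $N\to\infty$.

Given $\mathcal F$, the intensity is Gamma distributed with shape $K+1$ and rate $m+r$. Therefore
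$$\ln\mathbb E[e^{u\xi}\mid\mathcal F]=(K+1)\ell,\qquad \ell=-\ln\Big(1-\frac{e^u-1}{m+r}\Big),$$
with $\ell=\infty$ if $e^u-1\ge m+r$. The inequality $\kappa_{m+r}(u)>0$ is equivalent to $(m+r)\ell>\lambda u$. Since $\mathbb E[K+1]=(m+r)/r$ and $\mathbb E[\xi]=1/r$, we obtain
$$\mathbb E\big[\ln\mathbb E[e^{u\xi}\mid\mathcal F]\big]>\lambda u\,\mathbb E[\xi].$$
By Fatou's lemma, applied to the inner and outer expectations, we can fix $N$ such that
$$g:=\mathbb E\big[\ln\mathbb E[e^{u\xi_N}\mid\mathcal F]\big]-\lambda u\,\mathbb E[\xi_N]>0. \tag{7}$$
Both $N$ and $g$ depend only on $m,\delta$ and $u$.

*Many blocks.* Concatenate $B$ independent blocks and append a task of duration zero. Put $j_i=iN+1$ for $0\le i\le B$, so that $j_B=n$. Let $\zeta_i\le N$ be the executed duration of block $i$. Let $\mathcal G$ be generated by all sample processes and the random choices of the rule. Given $\mathcal G$, the release-times are fixed and the $\zeta_i$ are independent.

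Replacing each $t_j$ by $\max_{i\le j}t_i$ changes no start-time and increases no delay. We may thus assume that $a_i:=t_{j_i}-t_{j_{i-1}}\ge0$. Define
$$Y_0=0,\qquad Y_i=\min\big\{w,\ (Y_{i-1}+\zeta_i-a_i)^+\big\}.$$
By (1) and induction, $s_{j_i}-t_{j_i}\ge(Y_{i-1}+\zeta_i-a_i)^+\ge Y_i$. Writing $L_i$ for the event $s_{j_i}-t_{j_i}>w$, we get
$$e^{u(Y_{i-1}+\zeta_i-a_i)}\le e^{uY_i}+e^{u(w+N)}\mathbf 1_{L_i}.$$
Put $\phi_i=\ln\mathbb E[e^{uY_i}\mid\mathcal G]\in[0,uw]$. Take conditional expectations and logarithms, using $\ln(x+z)\le\ln x+z$ for $x\ge1$ and $z\ge0$:
$$\phi_{i-1}+\ln\mathbb E[e^{u\zeta_i}\mid\mathcal G]-ua_i\le\phi_i+e^{u(w+N)}\,\mathbb P[L_i\mid\mathcal G]. \tag{8}$$

Let $\varepsilon$ be the supremum of the rule's violation probability over all tasks of all chains with independent $\{0,1\}$-valued durations. Conditioning on the intensities shows that $\mathbb P[L_i]\le\varepsilon$. In the same way, (2) gives
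$$\mathbb E\Big[\sum_ia_i\Big]\le\mathbb E[s_n]\le\lambda B\,\mathbb E[\xi_N]+C.$$
Sum (8) over $i$, take expectations and use (7):
$$Bg-uC\le uw+Be^{u(w+N)}\varepsilon .$$
Letting $B\to\infty$ gives $\varepsilon\ge ge^{-uN}e^{-uw}$. The theorem follows with $c=ge^{-uN}/2$. ∎

Theorems 2 and 4 together prove Theorem 1.

**Known Distributions.** Repeat the proof with the constant intensity $\Lambda=1$. Then (7) holds for large $N$ whenever $e^u-1>\lambda u$, and the distributions may be revealed to the rule. So even a rule that knows them cannot have a worst-case exponent above $\theta_\infty(\delta)$. As $\delta\to0$, Algorithm 1 attains a fraction $m/(m+1)$ of this exponent: one half with one scenario, and 90% with nine.

## 5 The Scenario LP Is Not Uniformly Stable

For a window $w>0$, the LP of [12] is
$$\min_{s,t\ge0}\ \sum_{j,p}s_{jp}\quad\text{subject to}\quad s_{jp}\ge s_{ip}+D_i^p\ \ \text{for }(i,j)\in E,\qquad t_j\le s_{jp}\le t_j+w, \tag{P}$$
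where $p$ ranges over $[m]=\{1,\dots,m\}$. As before, $s_j$ with a single index denotes the start-time (1) in a new execution.

**Theorem 5.** *For all $m\ge2$, $w>0$, $K>0$ and $\varepsilon>0$, there is a series-parallel network with independent durations, each constant or $\{0,w\}$-valued, and a task $j$ with the following property. With probability at least $1-\varepsilon$, every optimal solution of (P) leads to $s_j-t_j>Kw$.*

These instances have spread $w$, so Theorem 2 applies to them with $b=w$. The idea of the construction is as follows. The LP effectively lets a path change scenario at a cost of $w$. A path from one sampled scenario to another has $m-2$ choices for a distinct intermediate scenario. A path into the new execution has $m-1$. We amplify this difference. From now on $m$ is fixed and time is scaled so that $w=2$.

**Colored Routes.** Write $D^0=D$. A *route* is a path whose tasks carry colors from $\{0,1,\dots,m\}$, where color $0$ is never followed by another color. Its *value* is its length, with a task $i$ of color $p$ lasting $D_i^p$, minus $2$ for each arc whose ends have different colors.

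Consider a network with one source, the *entry*, and one sink, the *exit*. For $p\in[m]$ and $q\in\{0\}\cup[m]$, let $A_{pq}$ be the best value of a route from the entry in color $p$ to the exit in color $q$.

**Lemma 5.** *If the durations are nonnegative, then for every optimal solution of (P) the exit $j$ satisfies*
$$s_j-t_j\ge A_{10}-\max_{p,q\in[m]}A_{pq}.$$

*Proof.* For $q\in[m]$, let $v_{iq}$ be the best value of a route from the entry to $i$ that ends in color $q$. For each arc $(i,i')$, a feasible solution satisfies
$$s_{i'p}\ge s_{ip}+D_i^p,\qquad s_{i'q}\ge t_{i'}\ge s_{ip}+D_i^p-2 .$$
Following a route gives $s_{iq}\ge v_{iq}$. The executed start-time of $i'$ is also at least $t_{i'}$, so the same argument with (1) gives $s_j\ge A_{10}$.

Recoloring the last task of a route shows that $|v_{ip}-v_{iq}|\le2$. Hence $v$, together with $t_i=\min_qv_{iq}\ge0$, is feasible. Every optimal solution therefore has $s_{iq}=v_{iq}$, and $t_j\le v_{j1}\le\max_{p,q\in[m]}A_{pq}$. ∎

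**Gadgets.** We temporarily allow negative durations. A *gadget* is a series-parallel network with independent integer durations, whose entry and exit have duration zero and are joined by a direct arc. This arc ensures $A_{pp}\ge0$ and $A_{pq}\ge-2$. We use three terms for the outcome of a gadget:

- It is *sound* if $A_{pp}=0$ and $A_{pq}\le-1$ for all distinct $p,q\in[m]$.
- It is *neutral* if $A_{pp}=0$ and $A_{pq}=-2$ for all distinct $p,q\in[m]$.
- A pair $(p,q)$ of distinct colors is *cheap* if $A_{pq}\ge-1$.

For a gadget $\Gamma$, let $x_\Gamma$ and $y_\Gamma$ be the probabilities that $(1,2)$ and $(1,0)$ are cheap. By symmetry, these do not depend on which sampled colors are used. Call $(x,y)\in[0,1]^2$ *attainable* if, along some sequence of gadgets, the probability of being sound tends to one, $x_\Gamma\to x$, and $\liminf y_\Gamma\ge y$. By a diagonal argument, the attainable pairs form a closed set.

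**Lemma 6.** *The pair $(1,1)$ is attainable. If $(x,y)$ is attainable and $\nu>0$, then so is*
$$\big(1-e^{-\nu(m-2)x^2},\ 1-e^{-\nu(m-1)xy}\big).$$

*Proof.* Let $M$ be a large integer and $\rho=M^{-3}$. A *lottery* is a task of duration $0$ (a win) with probability $\rho$, and $-2$ otherwise. Given a gadget $\Gamma$, a *strand* is a series of $M+1$ lotteries with a copy of $\Gamma$ between each two consecutive ones, followed by a task of duration $1$. Form $\Gamma'$ by placing $N$ strands and a direct arc in parallel between a new entry and exit. All copies and lotteries are independent.

A *word* assigns a color to each lottery of a strand. It *wins* if every lottery is won in its assigned color. A given word wins with probability $\rho^{M+1}$. Two distinct words both win in the same strand with probability at most $\rho^{M+2}$.

*First claim.* Let $\Gamma$ be a single arc and $N=\lceil M^{-1/2}\rho^{-(M+1)}\rceil$. With probability $1-O(M^{-1/2})$, no constant word wins in any strand. Every route through a strand then loses a lottery or changes color. It has value at most $-1$, so $\Gamma'$ is sound.

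For $q\in\{0,2\}$, there are $M$ words that start in color $1$ and change once, to $q$. One of them wins in a given strand with probability at least $M\rho^{M+1}(1-M\rho)$. Since $NM\rho^{M+1}\to\infty$, this happens in some strand with probability tending to one. It gives a route of value $-1$.

*Second claim.* Let $N=\big\lceil\nu\big/\big(\binom M2\rho^{M+1}\big)\big\rceil$. For each $M$, choose $\Gamma$ from a sequence witnessing $(x,y)$, with index at least $M$ and so large that $\Gamma$ is unsound with probability at most $1/(NM^2)$.

Let $\mathcal B$ be the event that some copy of $\Gamma$ is unsound, or that some word over $[m]$ with at most one color change wins in some strand. There are $O(M)$ such words, so $\mathbb P[\mathcal B]=O(1/M)$.

For $q\in\{0,2\}$, let $\mathcal E_q$ be the event that some strand has two copies of $\Gamma$ and a color $c\in[m]\setminus\{1,q\}$ such that:

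- $(1,c)$ is cheap in the earlier copy and $(c,q)$ is cheap in the later copy;
- the word that changes from $1$ to $c$ at the earlier copy and from $c$ to $q$ at the later copy wins.

On $\mathcal E_q$, crossing all other copies by their direct arcs gives a route of value at least $-1$. So $(1,q)$ is cheap in $\Gamma'$.

Conversely, suppose $\mathcal B$ does not occur, and consider a route through a strand with colors in $[m]$. Crossing a copy contributes at most $0$. If the colors at its two ends differ, it contributes at most $-1$, and at most $-2$ unless the pair is cheap. A color change outside the copies contributes $-2$.

If the route loses a lottery of the strand, its value is at most $-1$, and at most $-2$ when its end colors differ. Otherwise its word wins and so has at least two changes. Its value is then at most $-1$, with equality only if it changes color across exactly two copies, both by cheap pairs, and nowhere outside the copies. Thus, outside $\mathcal B$, the gadget $\Gamma'$ is sound, and $(1,2)$ is cheap only if $\mathcal E_2$ occurs.

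By the Bonferroni inequalities, a given strand witnesses $\mathcal E_2$ and $\mathcal E_0$ with respective probabilities
$$\binom M2\rho^{M+1}\big((m-2)x_\Gamma^2+O(M^2\rho)\big)\quad\text{and}\quad\binom M2\rho^{M+1}\big((m-1)x_\Gamma y_\Gamma+O(M^2\rho)\big).$$
The strands are independent and $M^2\rho\to0$. Letting $M\to\infty$ proves the claim. ∎

**Lemma 7.** *For every integer $k\ge1$ and every $\varepsilon>0$, there is a gadget that, with probability at least $1-\varepsilon$, is neutral and has $A_{p0}\ge k-2$ for all $p\in[m]$.*

*Proof.* We first show that $(0,1)$ is attainable. For $m=2$, apply Lemma 6 to $(1,1)$ and let $\nu\to\infty$.

For $m\ge3$, an application of Lemma 6 with small $\nu$ keeps both coordinates positive and multiplies $y/x$ by a factor arbitrarily close to $(m-1)/(m-2)$. Starting from $(1,1)$, we therefore reach attainable pairs with arbitrarily large ratio $R=y/x$. One more application, with $\nu=1/(x^2\sqrt R)$, gives
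$$\big(1-e^{-(m-2)/\sqrt R},\ 1-e^{-(m-1)\sqrt R}\big),$$
which tends to $(0,1)$. A union bound over the colors now proves the case $k=1$.

For the induction step, take a gadget $\Gamma$ for $k=1$ with error $\varepsilon/2$, and let $a$ be its number of arcs. In parallel with each arc, insert an independent gadget for $k$ with error $\varepsilon/(2a)$. With probability at least $1-\varepsilon$, all these gadgets and $\Gamma$ have their stated properties.

For routes with colors in $[m]$, a neutral gadget is no better than the arc beside it. The new gadget is therefore neutral. A best route of $\Gamma$ from color $p$ to color $0$ has value at least $-1$ and enters color $0$ on exactly one arc. Using the gadget beside that arc replaces a contribution of $-2$ by at least $k-2$. Hence $A_{p0}\ge k-1$. ∎

*Proof of Theorem 5.* Take the gadget of Lemma 7 with $k-2>2K$. It consists of lotteries and deterministic tasks of duration $0$ or $1$. Number its tasks topologically, and subdivide each arc $(i,i')$ by $i'-i-1$ tasks of duration zero. This changes no $A_{pq}$, and all paths from entry to exit now have the same number of tasks.

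Add $2$ to every duration. All $A_{pq}$ increase by the same amount, and each duration becomes a nonnegative constant or a $\{0,2\}$-valued variable. By Lemma 5, with probability at least $1-\varepsilon$ the delay of the exit is at least $k-2>Kw$. ∎

## 6 Conclusion

For independent durations of bounded spread, one equation determines the best worst-case stability exponent from the performance budget and the sample size. The exponent over all networks equals the exponent over chains, and it is attained by stretching the sample average of the earliest start-times. Enforcing the window exactly on the sample, as the scenario LP does, gives no guarantee that is uniform over networks.

**Future Work.** Our optimality result concerns the exponent in the worst case. Particular networks may allow a smaller performance penalty, and we do not know whether the linear prefactor in Theorem 2 is necessary. The networks of Theorem 5 are extremely large compared with $m$, so it remains open whether polylogarithmically many scenarios suffice for the LP to keep each task's delay within a constant multiple of $w$ with high probability. Finally, it would be useful to extend Lemma 2 to weakly dependent durations, and to resource allocations chosen from the same sample as the release-times.
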